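# A One-Third Law for Sharing Linearly Independent Control Features across Generic Linear Backbones

Claude

*Autonomous unpublished manuscript*

## Abstract

The state-based fine-tuning method SURF routes one pool of rank-one features to every control site, so $R$ features can produce an end-to-end update of rank far above $R$. We ask how many features this reuse saves when the update is prescribed. We study exact realization of a rank-$K$ update on an invertible linear backbone of width $d$ with $C$ control sites, using a pool with linearly independent read vectors and linearly independent write vectors. Let $R^*$ be the least pool size that succeeds on a set of backbone–update pairs of positive measure. If $K\le d/3-C/2$, then $R^*=K$: not one feature is saved. If $K\ge d/3$, $C\to\infty$ and $C=o(d)$, then

$$R^*=K-\tfrac18\big(\sqrt{12K-3d}-\sqrt d\,\big)^2+o(d).$$

In this regime, savings begin at one third of the width and reach a factor of two at full rank. The lower bound also covers SURF's token-dependent router. The matching construction uses input-independent gates and applies no feature more than twice.

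## 1 Introduction

Low-rank adaptation pays for rank one feature at a time. On a deep linear backbone, unshared adapters need total rank $K$ to realize a rank-$K$ update, and under a nonsingularity condition this suffices (Zeng & Lee, 2024). Sharing across depth appears to remove this constraint. A feature applied at two sites passes through different frozen maps, so it can contribute two directions to the update.

SURF (Nguyen et al., 2026a) is built on such sharing. Its Theorem 3.1 shows that ranks at most add when linear controls are consolidated. Its Proposition 3.2 shows that features must be reused when the total demand exceeds the pool size. Neither result says whether a smaller pool can reproduce the update that unshared controls would have produced. This leaves two questions:

($\mathcal{RQ}1$) From what rank onward does reuse reduce the number of features needed for a prescribed update?

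($\mathcal{RQ}2$) How large is the saving, and what routing attains it?

We answer both for exact realization on linear backbones. Our contributions are the following:

- **A limit on reuse.** For almost every backbone and rank-$K$ update, a linearly independent pool saves $\sigma\ge1$ features only if $2\sigma+\sqrt{2\sigma d}\le3K-d+3C/2$ (Theorem 3.2).
- **A matching construction.** For $1\ll C\ll d$, this saving is attained up to $o(d)$ on a nonempty open set of real instances, using input-independent gates (Theorem 3.3).
- **The role of the assumptions.** The lower bound extends to token-dependent routing. Dependent pools save nothing up to rank $d/4-C/2$. With only two sites, independent pools save nothing up to rank $d/2$ (Proposition 3.5).

## 2 Motivation

### 2.1 What Rank and Parameter Counts Predict

A pool of $R$ features used at $C$ sites gives an update of rank at most $CR$, so rank counting only requires $R\ge K/C$. The pool and its gates have $R(2d+C)$ parameters, while the rank-$K$ matrices have dimension $K(2d-K)$. For $C\ll d$, parameter counting therefore requires roughly $R\ge K-K^2/(2d)$. Both counts allow a saving proportional to $d$ whenever $K$ is a fixed fraction of $d$. We show that this prediction fails for independent pools.

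### 2.2 Why One Third Appears

The following picture is only an intuition and is not used in the proofs. Let $E$ be the column space of the target. A write vector used at two sites reaches the output as two different vectors. For $K\le d/2$, these generically cannot both lie in $E$, so reuse creates an unwanted direction.

Two reused features can, however, create the *same* unwanted direction. Placing one copy of each in $E$ leaves $2K$ degrees of freedom. Making the other two copies agree modulo $E$ imposes $d-K$ conditions. Such cooperation becomes possible when $K>d/3$.

## 3 Methodology

This section defines the optimal pool size and states the results. All proofs are in Appendix B.

### 3.1 Realizing an Update with a Shared Pool

A backbone is a tuple $F=(F_1,\dots,F_C)\in\mathcal G:=\mathrm{GL}_d(\mathbb R)^C$ of frozen group transitions. Linear controls $X=(X_1,\dots,X_C)$ act by $x_{c+1}=F_cx_c+X_cx_c$ and produce the update

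$$U(F,X)=(F_C+X_C)\cdots(F_1+X_1)-F_C\cdots F_1 .$$

A *pool* of size $R$ is a pair $A\in\mathbb R^{R\times d}$, $B\in\mathbb R^{d\times R}$. It is *independent* if both matrices have rank $R$. It *realizes* $(F,\Delta)$ if $U(F,X)=\Delta$ for controls of the form

$$X_c=BD_cA,\qquad D_c\text{ real and diagonal}.$$

The pool and the gates $D_c$ may depend on $(F,\Delta)$. We impose no sign, sparsity or norm constraint on them. Let $\mathcal M_K$ be the manifold of $d\times d$ matrices of rank $K$, where $1\le K\le d$.

**Definition 3.1 (Optimal Pool Size).** $R^*=R^*(d,C,K)$ is the least $R$ such that independent pools of size $R$ realize a subset of $\mathcal G\times\mathcal M_K$ of positive measure.

These subsets are semialgebraic, so positive measure is equivalent to nonempty interior. Placing the whole update at the last site gives $R^*\le K$.

### 3.2 The Limit on Reuse

**Theorem 3.2 (Lower Bound).** *For all $d,C,K$, if the saving $\sigma=K-R^*$ is positive, then*

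$$2\sigma+\sqrt{2\sigma d}\ \le\ 3K-d+\tfrac32C. \tag{1}$$

*In particular, $R^*=K$ whenever $K\le d/3-C/2$.*

Define $s(\kappa)=0$ for $\kappa\le1/3$, and

$$s(\kappa)=\tfrac18\big(\sqrt{12\kappa-3}-1\big)^2\qquad\text{for }\kappa\ge1/3 .$$

In the second range, $s$ solves $2s+\sqrt{2s}=3\kappa-1$. Hence (1) gives $\sigma\le d\,s\big((K+C/2)/d\big)$. Since $s$ is $3/2$-Lipschitz,

$$R^*\ \ge\ K-d\,s(K/d)-\tfrac34C. \tag{2}$$

### 3.3 Attaining the Limit

**Theorem 3.3 (Upper Bound).** *There is an absolute constant $c_0$ such that, for all $d,C,K$,*

$$R^*\ \le\ K-d\,s(K/d)+c_0\big(d/C+d^{2/3}\big).$$

*This bound holds even if all gates lie in $\{0,1\}$ and each feature is used at no more than two sites.*

**Corollary 3.4 (One-Third Law).** *If $C\to\infty$, $C/d\to0$ and $K/d\to\kappa$, then $R^*/d\to\kappa-s(\kappa)$.*

The construction splits the pool into at most $C$ low-rank controllers and always routes each controller as a whole. For the problem in Corollary 3.4, routing individual features therefore has no leading-order advantage.

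### 3.4 Routing, Independence and Depth

**Proposition 3.5 (Scope of the Lower Bound).**

**(i) Token-dependent routing.** *Suppose SURF, with its softmax top-$k$ router and any feature budgets, computes $x\mapsto(F_C\cdots F_1+\Delta)x$ on a neighborhood of the origin. Then its pool realizes $(F,\Delta)$ in the sense of Section 3.1.*

**(ii) Arbitrary pools.** *If $R<K$ and $R\le d/4-C/2$, then pools of size $R$, independent or not, realize only a null subset of $\mathcal G\times\mathcal M_K$.*

**(iii) Two sites.** *If $C=2$ and $K\le d/2$, then $R^*=K$.*

Part (iii) shows that Theorem 3.3 needs some dependence on depth.

## 4 Numerical Consequences

The values below are evaluations of the theorems. We ran no training experiments.

**Table 1:** Features needed for a rank-$K$ update, divided by $d$, in the limit of Corollary 3.4.

| $K/d$ | 1/4 | 1/3 | 1/2 | 2/3 | 3/4 | 1 |
|---|---|---|---|---|---|---|
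| No sharing | 0.250 | 0.333 | 0.500 | 0.667 | 0.750 | 1.000 |
| **Optimal independent pool** | **0.250** | **0.333** | **0.433** | **0.476** | **0.487** | **0.500** |
| Parameter-count lower bound | 0.219 | 0.278 | 0.375 | 0.444 | 0.469 | 0.500 |

**SURF's pool sizes.** Take $d=4096$ and $C\le32$, the dimensions of the Mistral backbone used by Nguyen et al. (2026a). For $R\le1366$, inequality (1) would require $\sqrt{8192\,\sigma}\le\sigma+50$. This fails for every $1\le\sigma\le4096$. So in the linear model, independent pools of their reduced sizes $512$ and $1366$ reach ranks above $R$ only on a null set of instances. Almost every full-rank instance needs at least $2032$ independent features.

## 5 Related Work

**Expressivity of Low-Rank Adaptation.** The closest results are the deep linear analysis of LoRA by Zeng & Lee (2024) and the two statements of Nguyen et al. (2026a) recalled in Section 1. Chen et al. (2026) obtain a similar additivity of rank for multiplicative low-rank factors. These expressivity results concern adapters chosen separately at each layer. The constraint that several layers use the same vectors is what produces our threshold.

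**Sharing across Depth.** VeRA (Kopiczko et al., 2023), ARC (Dong et al., 2023) and LoRTA (Hounie et al., 2024) combine shared factors with layer-specific scalings. MoC (Nguyen et al., 2026b) shares whole controllers. We know of no earlier sharp bound on the shared rank needed for a prescribed end-to-end update of given rank.

**Geometry of Matrix Products.** Pepin Lehalleur & Rimányi (2024) compute the codimension of the set on which a matrix product has low rank. Lemma B.1 instead concerns a *difference* of two products with prescribed perturbations, where adjacent layers interact. Definition 3.1 is modeled on the least typical rank of real tensors (Blekherman & Teitler, 2015). Our construction uses Rado's (1942) theorem on independent transversals.

## 6 Conclusion and Limitations

**Conclusion.** For independent pools on linear backbones with $1\ll C\ll d$, we determined the optimal pool size $R^*$ to leading order at every rank. Reuse begins to save features at rank about $d/3$ and saves at most about half of them. Two uses per feature suffice.

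**Limitations.** First, the results concern exact realization on linear backbones and ignore null sets. They do not bound approximation error or rule out savings on structured tasks. Second, the upper bound holds on an open set of real instances and uses gates that depend only on the site. We do not prove it for almost every real instance, or for SURF's own router. Third, the sharp lower bound assumes an independent pool. For dependent pools and $1\ll C\ll d$, we only locate the onset of savings asymptotically between $d/4$ and $d/3$.

---

# Supplementary Material

## A Notations

Write $\Pi_c=F_c\cdots F_1$, $\Pi_0=I$ and $x_+=\max(x,0)$. All dimension counts concern semialgebraic sets. We use the following standard facts.

- **Dimension.** The dimension of a family is at most the dimension of its base plus the largest dimension of a fiber. Projection does not increase dimension. A set of positive codimension is null.
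- **Rank loci.** For $0\le r\le\min(a,b)$, the $a\times b$ matrices of rank at most $r$ have codimension $(a-r)(b-r)$.
- **Telescoping.** Changing the factors of a product by matrices of total rank $j$ changes the product by a matrix of rank at most $j$.
- **Sylvester's inequality.** If $Y$ has $n$ columns, then $\operatorname{rank}YZ\ge\operatorname{rank}Y+\operatorname{rank}Z-n$.
- **Rado's theorem.** Subspaces $\mathcal H_1,\dots,\mathcal H_k$ of a vector space contain linearly independent representatives $v_i\in\mathcal H_i$ if and only if $\dim\sum_{i\in I}\mathcal H_i\ge|I|$ for every $I\subseteq\{1,\dots,k\}$.

## B Theoretical Results

### B.1 The Cost of Cancellation

The first lemma bounds the set of backbones on which fixed controls lose $t$ units of rank.

**Lemma B.1.** *Fix $X$ with $\sum_c\operatorname{rank}X_c\ge n$, where $n\le d$. Let $0\le r\le n$ and $t=n-r$. Then $\{F\in\mathcal G:\operatorname{rank}U(F,X)=r\}$ has codimension at least $t(d-r)-t^2/3$.*

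*Proof.* *Step 1 (kernels along the backbone).* Let $\Gamma_c=(F_c+X_c)\cdots(F_1+X_1)$, $\Gamma_0=I$ and $E_c=\Gamma_c-\Pi_c$. Then

$$E_c=F_cE_{c-1}+X_c\Gamma_{c-1}. \tag{3}$$

Put $N_c=\ker E_c$, $\nu_c=\dim N_c$ and $r_c=\operatorname{rank}X_c$. Thus $\nu_0=d$ and $\nu:=\nu_C=d-r\ge t$. By (3),

$$M_c:=N_{c-1}\cap N_c=\{x\in N_{c-1}:X_c\Pi_{c-1}x=0\},$$

which depends only on $F_1,\dots,F_{c-1}$. Define

$$a_c=\nu_c-\dim M_c,\qquad b_c=r_c-\operatorname{rank}\big(X_c\Pi_{c-1}|_{N_{c-1}}\big).$$

Then $0\le b_c\le r_c$ and $b_1=0$. On $N_c$ we have $F_cE_{c-1}=-X_c\Gamma_{c-1}$, and the left side has rank $a_c$ there. Hence $a_c\le r_c$. It follows that

$$\nu_c-\nu_{c-1}=a_c+b_c-r_c\le\min(a_c,b_c),\qquad\sum_c(a_c+b_c)=\sum_cr_c-r\ge t. \tag{4}$$

*Step 2 (one layer at a time).* There are finitely many possible sequences $(a_c,b_c)$, so fix one. Given $F_1,\dots,F_{c-1}$, we count the matrices $F_c$ that produce the prescribed $a_c$ and $b_{c+1}$.

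The subspace $N_c\supseteq M_c$ depends on $a_c(d-\nu_c)$ parameters. Once it is chosen, (3) prescribes $F_c$ on the $a_c$-dimensional space $E_{c-1}N_c$. This imposes $a_cd$ independent conditions, for a net codimension of $a_c\nu_c$.

For $c<C$, the row space of $X_{c+1}$ also contains a $b_{c+1}$-dimensional subspace that annihilates $F_c\Pi_{c-1}N_c$. This subspace depends on $b_{c+1}(r_{c+1}-b_{c+1})$ parameters. The space $\Pi_{c-1}N_c$ contains a subspace of dimension $\nu_c-a_c$ that meets $E_{c-1}N_c$ trivially. We therefore obtain $b_{c+1}(\nu_c-a_c)$ further independent conditions. By (4), the net contribution is $b_{c+1}(\nu_{c+1}-a_{c+1}-a_c)$. If this is negative, we omit the second requirement.

The total codimension is thus at least

$$\Sigma=\sum_{c=1}^C\Big[a_c\nu_c+b_{c+1}(\nu_{c+1}-a_{c+1}-a_c)_+\Big],$$

where the second term is absent for $c=C$.

*Step 3 (keeping the last $t$ units).* Read the list $a_C,b_C,a_{C-1},b_{C-1},\dots$ and keep its first $t$ units. This gives numbers $a_c'\le a_c$ and $b_c'\le b_c$ with total $t$. Set $a_0'=b_{C+1}'=0$.

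If $b'_{c+1}>0$, then $a_i=a_i'$ for all $i>c$, so (4) gives $\nu_c\ge t-\sum_{i>c}a_i'\ge b'_{c+1}$. Hence $(a_c-a_c')(\nu_c-b'_{c+1})\ge0$ in all cases, and the $c$-th summand of $\Sigma$ is at least

$$a_c'\nu_c+b_{c+1}'(\nu_{c+1}-a'_{c+1}-a_c').$$

If $a_c'+b_c'>0$, all entries of index above $c$ are kept in full. Then (4) gives $\nu_c\ge\nu-\sum_{i>c}\mu_i$, where $\mu_i=\min(a_i',b_i')$. Therefore $\Sigma\ge t\nu-\Lambda$, with

$$\Lambda=\sum_{c<i}(a_c'+b_c')\mu_i+\sum_cb_c'(a_c'+a_{c-1}').$$

*Step 4 (a three-part inequality).* In the first sum, use $b_c'\mu_i\le b_c'a_i'$. Also use $a_c'\mu_i\le a_c'b_i'$ for $i\ge c+2$, and $a_c'\mu_{c+1}\le a_c'a_{c+1}'$. Each product $a_u'b_v'$ then occurs at most once in the resulting bound.

Let $x$ and $y$ be the sums of $a_c'$ over odd and even $c$, and let $z=\sum_cb_c'$. We obtain

$$\Lambda\le(x+y)z+xy\le\tfrac13(x+y+z)^2=t^2/3.\qquad\square$$

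We next let the target vary as well.

**Lemma B.2.** *Fix $X$ and $n$ as in Lemma B.1. Let $0\le j<K$ and $e=K+n-j$. The set of pairs $(F,\Delta)\in\mathcal G\times\mathcal M_K$ with $\operatorname{rank}(\Delta-U(F,X))\le j$ has codimension at least the minimum of*

$$e(d-j)-\frac{e^2}4+\frac{tz}2-\frac{t^2}{12} \tag{5}$$

*over integers $0\le t\le n$ such that $z:=K+j-n+t\ge0$.*

*Proof.* First fix $N=U(F,X)$, of rank $r_0$. An admissible $\Delta$ exists only if $r_0\le K+j$. Write $\Delta=YZ$, with $Y\in\mathbb R^{d\times K}$ and $Z\in\mathbb R^{K\times d}$ of rank $K$. All fibers of this parametrization have dimension $K^2$, so we may compute codimension in the variables $(Y,Z)$.

Let $p=\operatorname{rank}[Y,N]\ge K$. Modulo the column space of $N$, the matrix $Y$ has size $(d-r_0)\times K$ and rank $p-r_0$. This has codimension $(d-p)(K+r_0-p)$.

Given $Y$, choose output coordinates in which $Y=\binom I0$ and $N=\binom{N'}{N''}$. Then $\operatorname{rank}N''=p-K$, and

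$$\operatorname{rank}(\Delta-N)=p-K+\operatorname{rank}\big((Z-N')|_{\ker N''}\big).$$

So a $K\times(d-p+K)$ matrix must have rank at most $j-p+K$. This is either impossible or of codimension $(p-j)(d-j)$.

Put $y=d-p\ge0$ and $\delta=d-j$. For every $e'\le K+r_0-j$, the two codimensions add to at least

$$\delta^2+y^2-y(2\delta-e')\ \ge\ e'\delta-e'^2/4 .$$

Now let $F$ vary with $r_0$ fixed. Set $r=\min(r_0,n)$, $t=n-r$ and $e'=e-t$, so that $z=K+j-r\ge0$. Lemma B.1 contributes a further $t(d-r)-t^2/3$; this holds trivially when $t=0$. The sum

$$t(d-r)-t^2/3+(e-t)(d-j)-(e-t)^2/4$$

equals (5). $\square$

### B.2 Proof of Theorem 3.2

Write $R=R^*$ and $K=R+\sigma$. Inequality (1) is equivalent to

$$3R+\tfrac32C+\sigma-d\ge\sqrt{2\sigma d}. \tag{6}$$

If $R>d/2$, this follows from $d/2+\sigma\ge\sqrt{2\sigma d}$. Assume from now on that $R\le d/2$.

*Step 1 (separating the reused features).* Suppose $m$ features have nonzero gates at two or more sites, and let $j=R-m$. Let $X'$ be the controls formed from these $m$ features alone. Telescoping gives

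$$\operatorname{rank}(\Delta-U(F,X'))\le j.$$

In particular $m\ge1$, since $K>R$. Independence gives $\sum_c\operatorname{rank}X'_c\ge2m$.

The tuples $X'$ form a family of dimension at most $m(2d+C)$. Apply Lemma B.2 to each of them, with $n=2m\le d$ and $e=3m+\sigma$. Since the realized pairs have positive measure, there are $m$ and admissible $t,z$ for which (5) is at most $m(2d+C)$. Expanding,

$$H(m)+\frac{tz}2-\frac{t^2}{12}\le Cm,\qquad H(x):=\tfrac34x^2-\big(3R+\tfrac\sigma2-d\big)x+\sigma\big(d-R-\tfrac\sigma4\big). \tag{7}$$

*Step 2 (removing the cancellation terms).* We claim that $H(x)\le Cm$ for some real $x\ge2m/3$. If $t\le z$, take $x=m$.

If $t>z$, take $x=(K+R)/3\ge2m/3$. Then $t-z=3(m-x)$ and $H'(x)=d-2R\ge0$, so

$$H(m)\ge H(x)+\tfrac34(m-x)^2=H(x)+\tfrac1{12}(t-z)^2 .$$

The left side of (7) is therefore at least $H(x)+(4tz+z^2)/12\ge H(x)$. This proves the claim.

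*Step 3 (the discriminant).* By Step 2, $H(x)-\frac32Cx\le0$ for some $x>0$. Put $\tilde R=R+C/2$ and $\beta=3\tilde R+\sigma/2-d$. The constant term of $H$ is positive, because $1\le\sigma\le d-R$. Hence $\beta>0$ and

$$\beta^2\ge3\sigma(d-R-\sigma/4)\ge3\sigma(d-\tilde R-\sigma/4).$$

Adding $\sigma\beta+\sigma^2/4$ to both sides gives $(\beta+\sigma/2)^2\ge2\sigma d$, which yields (6). $\square$

### B.3 Proof of Theorem 3.3

We first solve a linearized problem in a small dimension $d_0$. We then replicate that solution, so that the number of sites depends only on $d_0$. All implied constants are absolute.

Let $d_0=\min(\lfloor C/4\rfloor,\lfloor d^{1/3}\rfloor)$ and $\kappa=K/d$. If $\kappa\le1/3$, or if $d_0$ is below an absolute constant, the one-site construction with $K$ features suffices. Otherwise choose $\theta\in[0,1/3)$ with $\kappa=1-3\theta+3\theta^2$. Then $\kappa-s(\kappa)=(1-3\theta^2)/2$.

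*Step 1 (a base factorization).* Set

$$j=\lfloor\theta d_0\rfloor,\quad p=d_0-2j,\quad\ell=d_0-3j,\quad m=\Big\lceil\frac{\ell(d_0+j)}{2(d_0-1)}\Big\rceil,\quad h=2m-\ell\ge0 .$$

Let $n=2m+j=p+h$ and $K_0=p-h$. Direct substitution gives

$$\ell^2+2\ell(d_0-p)\le2m(d_0-1), \tag{8}$$

$$K_0=\kappa d_0+O(1),\qquad m+j=(\kappa-s(\kappa))d_0+O(1),\qquad n\le d_0+O(1). \tag{9}$$

For large $d_0$, we thus have $K_0\ge1$ and $2n+2\le4d_0\le C$.

Choose $P^0\in\mathbb R^{d_0\times n}$ and $Q^0\in\mathbb R^{n\times d_0}$ of rank $p$ with $\ker P^0\subseteq\operatorname{col}Q^0$. Then $\Delta_0=P^0Q^0$ has rank $K_0$. Both $\operatorname{col}Q^0$ and $\operatorname{row}P^0$ have codimension $h$ in $\mathbb R^n$.

Replace $(P^0,Q^0)$ by $(P^0G,G^{-1}Q^0)$ for a generic $G$. Each of these two spaces then meets every $k$-dimensional coordinate subspace in dimension $(k-h)_+$. Moreover, no column of $P^0$ and no row of $Q^0$ is zero.

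Write $P_i$ for the columns of a matrix $P$, and $Q_i$ for the rows of a matrix $Q$. Reuse will correspond to the equations

$$P_{2q}-S_qP_{2q-1}=0,\qquad Q_{2q}-Q_{2q-1}T_q=0\qquad(1\le q\le m). \tag{10}$$

*Step 2 (transversality).* Consider the linear space

$$\mathcal T=\big\{(\varphi P^0+P^0\gamma,\ Q^0\psi-\gamma Q^0):\ \varphi\Delta_0=0,\ \Delta_0\psi=0\big\},$$

where $\varphi,\psi$ are $d_0\times d_0$ and $\gamma$ is $n\times n$.

**Claim.** *There are invertible $S_q,T_q$ such that $(P^0,Q^0)$ satisfies (10), and the left sides of (10) map $\mathcal T$ onto $\mathbb R^{2md_0}$.*

To prove this, let the functional $(P,Q)\mapsto\operatorname{tr}(\Xi P)+\operatorname{tr}(Q\Theta)$ vanish on $\mathcal T$.

- Varying $\gamma$ gives $\Xi P^0=Q^0\Theta$.
- Varying $\varphi$ gives $\operatorname{col}(P^0\Xi)\subseteq\operatorname{col}\Delta_0$. Since $\ker P^0\subseteq\operatorname{col}Q^0$, this implies $\operatorname{col}\Xi\subseteq\operatorname{col}Q^0$.
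- Varying $\psi$ gives $\operatorname{row}\Theta\subseteq\operatorname{row}P^0$, by the transposed argument.

Now consider only the functionals that involve $u$ specified column pairs $(P_{2q-1},P_{2q})$ and $v$ specified row pairs. The columns of $\Xi$ lie in a fixed space of dimension $x=(2u-h)_+$. The rows of $\Theta$ lie in a fixed space of dimension $y=(2v-h)_+$.

The common matrix $\Xi P^0=Q^0\Theta$ thus ranges over a space of dimension at most $xy$. When it vanishes, $\Xi$ and $\Theta$ have at most $x(d_0-p)$ and $y(d_0-p)$ degrees of freedom. These functionals therefore form a space of dimension at most

$$xy+(x+y)(d_0-p)\ \le\ (u+v)(d_0-1). \tag{11}$$

To check the inequality, let $g(u,v)$ be its left side minus its right side. The function $g$ is convex in each variable separately, so its maximum on $[0,m]^2$ occurs at a corner. We have $g(0,0)=0$, and $g(m,m)\le0$ by (8). Finally, $g(m,0)=g(0,m)\le g(m,m)/2\le0$.

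For each of the $m$ column pairs and $m$ row pairs, take the space of functionals of that pair which vanish at $(P^0,Q^0)$. It has dimension $2d_0-1$. By (11), the restrictions to $\mathcal T$ of any $u+v$ of these spaces span a space of dimension at least $(u+v)d_0$. Apply Rado's theorem with each restricted space repeated $d_0$ times. It provides $d_0$ functionals per pair whose restrictions to $\mathcal T$ are jointly independent.

For a column pair, write these functionals as $J_1P_{2q-1}+J_2P_{2q}$ with square matrices $J_1,J_2$. Since $P^0_{2q-1}$ and $P^0_{2q}$ are nonzero, the linear space defined by $J_1P^0_{2q-1}+J_2P^0_{2q}=0$ contains a pair of invertible matrices. Such pairs are therefore dense in it. Joint independence is an open condition, so we may take both matrices invertible and set $S_q=-J_2^{-1}J_1$. The row pairs give $T_q$ in the same way. This proves the claim.

*Step 3 (replication and the exact product).* Let $L=\lfloor d/d_0\rfloor$, $d'=Ld_0$ and $K'=LK_0$. Replace $P^0,Q^0,\Delta_0,S_q,T_q$ by their Kronecker products with $I_L$. From now on, $P_i$ and $Q_i$ denote blocks of $L$ columns and $L$ rows. The map from $(\varphi,\psi,\gamma)$ to the left sides of (10) is the previous map tensored with the identity on $\mathbb R^{L\times L}$. It is therefore still onto.

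Every matrix $\Delta'$ of rank $K'$ near $\Delta_0$ equals $G_1\Delta_0G_2$ for some $G_1,G_2$ near $I$. For small $\varepsilon$ and small $(\varphi,\psi,\gamma)$ with $\varphi\Delta_0=0=\Delta_0\psi$, put

$$P=G_1(I+\varphi)P^0(I+\gamma),\qquad\hat Q=(I+\gamma)^{-1}Q^0(I+\psi)G_2,\qquad Q_i=\hat Q_i\Big(I+\varepsilon\sum_{k<i}P_k\hat Q_k\Big)^{-1}.$$

Then $P\hat Q=\Delta'$. By induction, the product of the first $i$ factors below equals $I+\varepsilon\sum_{k\le i}P_k\hat Q_k$, so

$$(I+\varepsilon P_nQ_n)\cdots(I+\varepsilon P_1Q_1)=I+\varepsilon\Delta'. \tag{12}$$

Regard (10) as a system in the unknowns $(\varphi,\psi,\gamma)$, with parameters $(\varepsilon,G_1,G_2,S,T)$. At $\varepsilon=0$, $G_1=G_2=I$ and the chosen $S,T$, zero is a solution with surjective derivative. The implicit function theorem gives a small solution for all nearby parameters.

Fix a sufficiently small $\varepsilon>0$. Then (10) and (12) are simultaneously solvable for every $(S,T,\Delta')$ in a neighborhood of the base point.

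*Step 4 (embedding in the backbone).* Use only the sites $2,4,\dots,2n+2$, and write $X_{2i}=\Pi_{2i}V_i\Pi_{2i-1}^{-1}$. Define

$$\tilde\Delta=\Pi_C^{-1}\Delta,\qquad\tilde S_q=\Pi_{4q}^{-1}\Pi_{4q-2},\qquad\tilde T_q=\Pi_{4q-3}^{-1}\Pi_{4q-1}.$$

Then $U(F,X)=\Delta$ exactly when

$$(I+V_{n+1})\cdots(I+V_1)=I+\tilde\Delta .$$

Also, $X_{4q}=X_{4q-2}$ exactly when $V_{2q}=\tilde S_qV_{2q-1}\tilde T_q$. Call $\Pi_c$ *free* unless $c\in\{4q-1,4q\}$ for some $q\le m$. The free matrices and $(\tilde S,\tilde T,\tilde\Delta)$ together parametrize $\mathcal G\times\mathcal M_K$ diffeomorphically.

Restrict $(\tilde S,\tilde T,\tilde\Delta)$ to a nonempty open set with the following two properties:

- The matrices $\tilde S_q,\tilde T_q$ are near $S_q\oplus I,\ T_q\oplus I$, so Step 3 applies to their leading $d'\times d'$ blocks.
- There is a $\Delta'$ covered by Step 3 with $\operatorname{rank}\big(\tilde\Delta-(\varepsilon\Delta'\oplus0)\big)\le|K-K'|+2d_0$.

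To arrange the second property, write $\tilde\Delta=YZ$ as a sum of $K$ rank-one terms. Keep its leading $d'\times d'$ block, and delete $K-K'$ terms or append $K'-K$ fixed terms, as appropriate. The result has rank at most $K'$, depends continuously on $(Y,Z)$, and equals $\varepsilon\Delta_0$ for a suitable choice. The nearby full-rank pairs $(Y,Z)$ give the required open subset of $\mathcal M_K$.

Take the solution from Step 3. Let $\mathcal I$ consist of the odd indices below $2m$ and the indices $2m+1,\dots,n$. Define

$$V_i=\varepsilon P_iQ_i\oplus0\quad(i\in\mathcal I),\qquad V_{2q}=\tilde S_qV_{2q-1}\tilde T_q\quad(q\le m).$$

By (10), every $V_i$ has leading block $\varepsilon P_iQ_i$. It therefore differs from $\varepsilon P_iQ_i\oplus0$ by rank at most $2d_0$.

The product $W=(I+V_n)\cdots(I+V_1)$ is invertible because $\varepsilon$ is small. Set $V_{n+1}=(I+\tilde\Delta)W^{-1}-I$, so that $U(F,X)=\Delta$. By (12) and telescoping,

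$$\operatorname{rank}V_{n+1}\le2(n+1)d_0+|K-K'|.$$

*Step 5 (size and independence).* Form the pool from rank factorizations of $X_{2i}$ for $i\in\mathcal I\cup\{n+1\}$. Every feature is used with gate $1$ at one or two sites. By (9), the pool size is at most

$$L(m+j)+2(n+1)d_0+|K-K'|\le K-d\,s(\kappa)+O(L+d_0^2),$$

and $L+d_0^2=O(d/C+d^{2/3})$.

If this bound exceeds $K$, use the one-site construction instead. Otherwise the pool has at most $d$ features. Fix $(\tilde S,\tilde T,\tilde\Delta)$ and the matrices $V_i$. The blocks of write vectors are transformed by distinct free matrices $\Pi_{2i}$, and the blocks of read vectors by distinct free matrices $\Pi_{2i-1}^{-1}$. The pool is therefore independent for almost every choice of the free matrices. By Fubini's theorem, the realized pairs have positive measure. $\square$

### B.4 Proof of Proposition 3.5

**(i)** SURF applies the control $\alpha B(\rho_c(x_c)\odot Ax_c)$, where $\rho_c$ is a softmax over the $k_c$ largest linear scores. Fix $x$, and feed in $\varepsilon x$ with $\varepsilon\downarrow0$.

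The gates are bounded, so all states and scores are $O(\varepsilon)$. Along a subsequence the selected sets are constant, and the active softmax weights tend to $1/k_c$. Dividing the output by $\varepsilon$ gives $\Delta x=U(F,X)x$, where $D_c$ equals $\alpha/k_c$ on the selected set and zero elsewhere.

There are finitely many selection patterns, so $\mathbb R^d$ is covered by finitely many subspaces $\ker(\Delta-U(F,X))$. One of them must be all of $\mathbb R^d$.

**(ii)** Let $X$ be controls that realize $(F,\Delta)$. Consider the decompositions $X=X'+X''$ in which $X'$ comes from some pool $(A,B)$ of size $m$, and $\sum_c\operatorname{rank}X_c''\le j:=R-m$. Choose one with $m$ minimal.

Telescoping gives $\operatorname{rank}(\Delta-U(F,X'))\le j$, so $m\ge1$. By minimality, every feature of $X'$ has nonzero gates at two or more sites, and $\sum_c\operatorname{rank}X_c'>m$.

Let $w=2m-\operatorname{rank}A-\operatorname{rank}B$ and $u_c=(1,c)^\top$. For generic scalars $\lambda_c$, each matrix $J_q=\sum_c\lambda_c(D_c)_{qq}u_cu_c^\top$ is invertible. Moreover,

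$$\sum_c\lambda_cX_c'\otimes u_cu_c^\top=(B\otimes I_2)\operatorname{diag}(J_1,\dots,J_m)(A\otimes I_2).$$

Sylvester's inequality gives $\sum_c\operatorname{rank}X_c'\ge2m-2w$. Lemma B.2 therefore applies with $n=2m-v$, where $v=\min(m,2w)$. For fixed $m$ and $w$, the family of tuples $X'$ has dimension at most

$$m(2d+C)-w(d-m)\ \le\ m(2d+C)-v(d-m)/2. \tag{13}$$

Since $t\le n\le e$, expression (5) is at least $e(d-j)-e^2/3$. This is strictly increasing for $e\le\frac32(d-j)$. Our value $e=K+n-j$ lies in that range, because $K\le d$ and $d-j\ge4m\ge2n$. As $e>3m-v$, the codimension exceeds

$$(3m-v)(d-j)-\tfrac13(3m-v)^2=(3m-v)(d-R+v/3).$$

Subtracting the right side of (13) leaves

$$m(d-3R-C)-v\big(\tfrac d2-R\big)+v\big(\tfrac m2-\tfrac v3\big)\ \ge\ m\big(\tfrac d2-2R-C\big)\ \ge\ 0 .$$

Thus the codimension strictly exceeds the dimension of the family, and the realized pairs form a null set.

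**(iii)** Let $E=\operatorname{col}\Delta$ and $E'=\operatorname{row}\Delta$. Since $K\le d/2$, almost every pair satisfies $E\cap F_2^{-1}E=0$ and $E'\cap E'F_1^{-1}=0$. Fix such a pair, and an independent pool of size $R$ that realizes it.

Let $(A,B)$ consist of the $m$ features used at both sites, and let $X'$ be their controls. Then

$$U(F,X')=PMQ,\qquad P=[F_2B,\ B],\quad M=\begin{pmatrix}D_1&0\\D_2ABD_1&D_2\end{pmatrix},\quad Q=\begin{pmatrix}A\\AF_1\end{pmatrix},$$

and $M$ is invertible. Write $\Delta=YZ$ with inner dimension $K$.

The map $b\mapsto(b\bmod E,\ F_2b\bmod E)$ is injective. Applying it to $\operatorname{col}B$ gives $m\le2(\operatorname{rank}[Y,P]-K)$. In the same way, $m\le2\big(\operatorname{rank}\binom ZQ-K\big)$. Since

$$\Delta-U(F,X')=[Y,P]\operatorname{diag}(I,-M)\binom ZQ,$$

telescoping and Sylvester's inequality give

$$R-m\ \ge\ \operatorname{rank}(\Delta-U(F,X'))\ \ge\ 2\big(K+\tfrac m2\big)-(K+2m)\ =\ K-m .$$

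Hence $R\ge K$. $\square$
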